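\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tU}{\tilde U}
\newcommand{\dx}{\delta x}

\title{Converse results for differential positivity\\ in the basin of an arbitrary compact attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is known to be strictly differentially positive in the basin of a hyperbolic limit cycle or of a normally hyperbolic attracting curve. We give necessary and sufficient conditions, valid for every compact asymptotically stable set of a complete $C^1$ vector field. A contracting cone field exists on the whole basin exactly when the attractor carries a continuous oriented dominant direction. The supremum of the contraction rates is then the least gap between the first two Lyapunov exponents. Our main result decides when the cones can be generated by observables, like those built from Koopman eigenfunctions. This is possible exactly when the Perron-Frobenius curves of the attractor stretch subexponentially and some phase winds positively along all the closed ones. In particular, if the attractor has zero entropy, a contracting cone field defines a partial order on the basin if and only if no Perron-Frobenius curve of the attractor is closed.
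\end{abstract}

\section{Introduction}

A linear flow that maps a cone into its interior has a dominant mode and preserves a partial order. Differential positivity \cite{FS} asks for the same cone condition along the trajectories of a nonlinear system, with a cone that depends on the state. Converse results tell us which systems this method can reach.

Mauroy, Forni and Sepulchre \cite{MFS} proved that a $C^2$ system is strictly differentially positive in the basin of a stable hyperbolic limit cycle with diagonalizable monodromy, and obtained a companion result for fixed points. Their cones have the form
\begin{equation}\label{cone}
\cK(x)=\{\dx\in T_x\cX \mid \partial\theta(x)\dx\ge\|\partial G(x)\dx\|\},
\end{equation}
where the phase (or real observable) $\theta$ and the vector observable $G$ are made of Koopman eigenfunctions. Such a cone is constant when read through the observables $(\theta,G)$. In \cite{FMS} the same authors treated normally hyperbolic one-dimensional attractors of $C^1$ systems, with cones built from an adapted metric instead of observables. This is the most general converse result on basins that we know of.

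Two questions remain. Which attractors admit a contracting cone field on their basin? Which admit one of the form \eqref{cone}? The second question is tied to global orderability, the hypothesis of the convergence theorems of \cite{NW,NWZ}.

We answer both questions for all compact attractors, with no assumption of dimension or hyperbolicity. Theorem \ref{thm1} answers the first. Over the attractor itself, its criterion is the classical equivalence between contracted cones and dominated splittings \cite{CP}, whose version with quadratic forms near the attractor is in \cite{Woj,AS}. What we add is a smooth cone field on the entire basin, with a uniform rate arbitrarily close to the optimal one. Theorem \ref{thm2}, the main result, answers the second question. There are exactly two obstructions to \eqref{cone}, and one of them is absent at zero entropy.

The proof of Theorem \ref{thm2} starts from Sullivan's duality between closed one-forms and cycles \cite{Sul}. Its conclusion resembles Fried's description of cross sections by closed orbits \cite{Fri}, and the action of a map on cycles was related to length growth in \cite{SX} for expanding foliations. Here the dominant direction need not be expanded or uniquely integrable. The new step is to choose an obstructing cycle that is an eigenvector of the adjoint Koopman operator, and to use the flow to close its recurrent curves.

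Section \ref{sec:prelim} fixes the setting. Section \ref{sec:cert} builds cone fields from quadratic observables. Section \ref{sec:conv} states the converse results, and Section \ref{sec:ex} applies them to fixed points, limit cycles and multistable systems. The longer proofs are collected in the appendix.

\section{Differential positivity and the Koopman operator}\label{sec:prelim}

\subsection{Attractors and prolonged dynamics}

Let $\cX$ be a smooth Riemannian manifold of dimension $n\ge2$. Let $\Sigma$ be the system $\dot x=f(x)$, where $f$ is $C^1$ and complete, with flow $\psi^t$. We write $\partial$ for the differential and $\T=\R/\mathbb Z$. The prolonged flow is $(x,\dx)\mapsto(\psi^t(x),\partial\psi^t(x)\dx)$.

Throughout, $\cA$ is an \emph{attractor}, that is, a nonempty compact invariant asymptotically stable set, and $\cB$ is its basin. There is a smooth proper function $V:\cB\to[0,\infty)$ with $V^{-1}(0)=\cA$ and $\partial V[f]<0$ off $\cA$ \cite{Wil,FP}. A \emph{trapping set} is a set $\cU=\psi^{t}(\{V\le c\})$ with $c>0$. Its boundary $S$ is a compact $C^1$ hypersurface, possibly empty, and $(y,s)\mapsto\psi^s(y)$ is a $C^1$ diffeomorphism from $S\times\R$ onto $\cB\setminus\cA$.

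For an ergodic probability measure $\mu$ on $\cA$, let $\chi_1(\mu)\ge\chi_2(\mu)\ge\cdots$ be the Lyapunov exponents of $\partial\psi^t$, counted with multiplicity. Set
\[
\Delta=\inf_\mu\,\bigl(\chi_1(\mu)-\chi_2(\mu)\bigr).
\]

\subsection{Differential positivity}

A cone field is a closed subset $\cK$ of $T\cB$ whose fibers are convex, pointed and solid cones.

\begin{definition}\label{def:dp}
$\Sigma$ is \emph{strictly differentially positive} on $\cB$ with respect to $\cK$ if there are $T>0$ and a cone field $\cR$, whose nonzero vectors are interior to $\cK$ in $T\cB$, such that for all $x\in\cB$
\[
\partial\psi^t(x)\cK(x)\subseteq\cK(\psi^t(x))\quad(t\ge0),\qquad
\partial\psi^t(x)\cK(x)\subseteq\cR(\psi^t(x))\quad(t\ge T).
\]
We then call $\cK$ \emph{contracting}.
\end{definition}

Two more conventions are imposed in \cite{MFS}. The pairs $(\cK(x),\cR(x))$ must all be linearly isomorphic, and they must be given by inequalities $k_i(x,\dx)\ge0$ and $k_i(x,\dx/|\dx|)\ge\varepsilon$ with smooth $k_i$. Our necessary conditions do not use these conventions, and the cones we construct satisfy them.

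The Hilbert distance in $\cK(x)$ is $d(u,v)=\inf\{\log(b/a)\mid av\le u\le bv,\ a,b>0\}$, where $\le$ is the order of the cone. By Birkhoff's theorem \cite{Bir}, a positive linear map whose image has diameter $D$ is Lipschitz for $d$ with constant $\tanh(D/4)$. We say that $\cK$ has \emph{rate} $\kappa$ if the diameter of $\partial\psi^t(x)\cK(x)$ in $\cK(\psi^t(x))$ is $O(e^{-\kappa t})$ as $t\to\infty$, uniformly on $\cB$.

Over a compact set there is a constant $C$ such that
\begin{equation}\label{normal}
u\pm v\in\cK(x)\ \Rightarrow\ |v|\le C|u|,\qquad
|u-v|\le C\,d(u,v)\ \text{ for unit } u,v\in\cK(x).
\end{equation}
The first bound follows from closedness and pointedness. The second follows from the first, because $av\le u\le ae^dv$ gives $0\le u-av\le(e^d-1)u$.

\subsection{Koopman operator}

The Koopman operator of the prolonged system is $\tU^tg(x,\dx)=g(\psi^t(x),\partial\psi^t(x)\dx)$. We apply it to one-forms and to fields of quadratic forms. A continuous observable $g$ is \emph{admissible} if $Lg=\frac{d}{dt}\tU^tg|_{t=0}$ exists and is continuous.

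\begin{definition}
A \emph{dominant field} is a continuous field of unit vectors $\w(x)\in T_x\cX$, $x\in\cA$, such that
\[
\partial\psi^t(x)\w(x)=m_t(x)\,\w(\psi^t(x)),\qquad m_t(x)>0,
\]
and $\int\log m_1\,d\mu>\chi_2(\mu)$ for every ergodic measure $\mu$ on $\cA$.
\end{definition}

In place of the $n$ eigenfunctions used in \cite{MFS}, we need only one observable, which is an eigenfunction up to the multiplier $m_t$.

\begin{lemma}\label{lem:alpha}
If $\w$ is a dominant field, then $\Delta>0$ and there is a continuous one-form $\alpha$ over $\cA$ with $\alpha[\w]=1$ and $\tU^t\alpha=m_t\alpha$. For every $\kappa<\Delta$ there is $C$ such that
\begin{equation}\label{dom}
\|\partial\psi^t(x)|_{\ker\alpha}\|\le Ce^{-\kappa t}m_t(x),\qquad x\in\cA,\ t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $q_t(x)$ be the norm of the map induced by $\partial\psi^t(x)$ on the quotient by $\R\w$. The Lyapunov spectrum of $\mu$ consists of $\int\log m_1\,d\mu$ and the exponents of the quotient. Hence the continuous subadditive family $\log(q_t/m_t)$ has growth rate $\chi_2(\mu)-\chi_1(\mu)<0$ for $\mu$. The uniform growth rate of such a family is the supremum of its ergodic growth rates \cite{Sch}, and the supremum is attained by upper semicontinuity. So $\Delta>0$, and $q_t\le Ce^{-\kappa t}m_t$ for each $\kappa<\Delta$.

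Put $\alpha_0=\langle\w,\cdot\rangle$ and $\alpha_t=m_t^{-1}\tU^t\alpha_0$. Then $\alpha_{t+s}-\alpha_t=m_t^{-1}\tU^t(\alpha_s-\alpha_0)$. Since $\alpha_s-\alpha_0$ vanishes on $\w$, this is $O(q_t/m_t)$ for $s\in[0,1]$. Thus $\alpha_t$ converges uniformly, and its limit has the stated properties.
\end{proof}

By \eqref{dom}, $\R\w\oplus\ker\alpha$ is a dominated splitting. Such a splitting is determined by its dimensions \cite{CP}, so $\w$ is unique up to a sign on each component of $\cA$.

\section{From quadratic observables to cone fields}\label{sec:cert}

\begin{definition}
Let $\kappa>0$. A \emph{$\kappa$-certificate} is an admissible field $Q$ of quadratic forms of signature $(+,-,\dots,-)$, with a continuous choice $\cK_Q(x)$ of one half of $\{Q\ge0\}$, such that for some continuous function $\lambda(x)$
\begin{equation}\label{lmi}
LQ-\lambda Q>\kappa|Q|\qquad\text{on nonzero vectors.}
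\end{equation}
\end{definition}

Condition \eqref{lmi} is a pair of matrix inequalities. It quantifies the strict separation condition of \cite{Woj,AS}. It is preserved by $\tU^t$ and by multiplication of $Q$ by a smooth positive function.

\begin{proposition}\label{prop:cert}
If $Q$ is a smooth $\kappa$-certificate on $\cB$, then $\cK_Q$ is contracting with rate $\kappa$ and satisfies the conventions of \cite{MFS}. Moreover $\partial\psi^t(x)$ is $e^{-\kappa t}$-Lipschitz for the Hilbert distance, for all $x\in\cB$ and $t\ge0$.
\end{proposition}

A certificate near the attractor extends to the basin with no loss of rate. We call a one-form \emph{positive} on a cone if it is positive on its nonzero vectors.

\begin{proposition}\label{prop:ext}
Let $Q^+$ be a $\kappa$-certificate on a neighborhood of a trapping set $\cU$ with boundary $S$. Then there is a smooth $\kappa$-certificate $Q$ on $\cB$, arbitrarily close to $Q^+$ over $\cU$.

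Suppose also that $e$ is a continuous section of $\operatorname{int}\cK_{Q^+}$ over $S$. Let $\omega$ be a continuous one-form on $\cB$ that is positive on $\cK_{Q^+}$ over $\cU$, and on $\partial\psi^s(y)e(y)$ for all $y\in S$ and $s\le0$. Then $Q$ can be chosen so that $\omega$ is positive on $\cK_Q$ over $\cB$.
\end{proposition}

\section{Converse results for arbitrary attractors}\label{sec:conv}

\begin{theorem}[Contracting cone fields]\label{thm1}
$\Sigma$ is strictly differentially positive on $\cB$ if and only if $\cA$ carries a dominant field. More precisely:
\begin{enumerate}
\item Every contracting cone field contains exactly one dominant field over $\cA$, which lies in its interior. No contracting cone field has a rate larger than $\Delta$.
\item For every dominant field $\w$ and every $\kappa\in(0,\Delta)$, there is a smooth $\kappa$-certificate $Q$ on $\cB$ with $\w\in\operatorname{int}\cK_Q$.
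\end{enumerate}
\end{theorem}

The field in item 1 is the Perron-Frobenius vector field of \cite{FS}, restricted to $\cA$.

Fix a dominant field $\w$. A \emph{Perron-Frobenius curve} (PF curve) is a $C^1$ curve $\gamma$ \emph{contained in $\cA$} with $\gamma'=\w(\gamma)$. It is \emph{closed} if it has positive length and equal endpoints. There may be no such curve through a given point, or several. The flow maps PF curves to PF curves, up to parametrization. Writing $\ell$ for length, we define the \emph{stretching rate}
\[
h(\cA)=\limsup_{t\to\infty}\frac1t\log\Bigl(1+\sup_{\ell(\gamma)\le1}\ell(\psi^t\circ\gamma)\Bigr),
\]
where $\gamma$ ranges over PF curves and $\sup\emptyset=0$.

\begin{theorem}[Cone fields generated by observables]\label{thm2}
Let $\w$ be a dominant field and let $\theta_0:\cB\to\T$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a contracting cone field of the form \eqref{cone} on $\cB$ that contains $\w$, where $\theta:\cB\to\T$ is $C^1$ and homotopic to $\theta_0$, $G:\cB\to\R^N$ is $C^1$, and $\|\cdot\|$ is a norm on some $\R^N$.
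\item[(b)] $h(\cA)=0$, and $\theta_0$ has positive degree along every closed PF curve.
\end{enumerate}
In that case, for every $\kappa\in(0,\Delta)$, one can take $\theta$ smooth, $G$ a smooth embedding and the norm Euclidean, with $(\partial\theta)^2-\|\partial G\|^2$ a $\kappa$-certificate.

Moreover, $h(\cA)$ never exceeds the topological entropy of the flow on $\cA$.
\end{theorem}

A constant $\theta_0$ corresponds to a real observable $\theta$. Condition (b) then forbids closed PF curves altogether. This case decides when differential positivity gives a true order. A \emph{conal curve} is a piecewise $C^1$ curve with velocity in $\cK$, and $x_1\preceq x_2$ means that a conal curve leads from $x_1$ to $x_2$. The flow preserves this relation.

\begin{corollary}[Global order]\label{cor:order}
Let $\cK$ be any contracting cone field on $\cB$. The relation $\preceq$ is a partial order if and only if $h(\cA)=0$ and there is no closed PF curve. In particular, this property does not depend on the choice of $\cK$.
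\end{corollary}

Theorem \ref{thm2} also realizes $\Sigma$ inside a system with a constant cone.

\begin{corollary}[Constant cone]\label{cor:flat}
Assume (b). There is a forward complete $C^1$ system on an open subset of $\T\times\R^N$ whose linearized flow maps the nonzero vectors of $\{\delta\theta\ge\|\delta G\|\}$ into the interior of this cone for $t>0$, with the following property. All its trajectories approach an invariant submanifold on which it is smoothly conjugate to $\Sigma|_\cB$, and whose tangent spaces meet the interior of the cone. If $\theta_0$ is constant, $\T$ can be replaced by $\R$.
\end{corollary}

\section{Applications and examples}\label{sec:ex}

\subsection{Fixed points and limit cycles}

Call a fixed point \emph{dominant} if its Jacobian matrix has a real, algebraically simple eigenvalue that exceeds the real parts of all the others.

\begin{corollary}\label{cor:simple}
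\begin{enumerate}
\item If $\cA$ is a fixed point, $\Sigma$ is strictly differentially positive on $\cB$ if and only if the point is dominant.
\item If $\cA$ is a periodic orbit, this holds if and only if the orbit is hyperbolic.
\item If $\cA$ is a normally hyperbolic $C^1$ arc or circle, it always holds.
\end{enumerate}
In these three settings, whenever a contracting cone field exists, there is one of the form \eqref{cone} with smooth observables and any prescribed rate $\kappa\in(0,\Delta)$.
\end{corollary}

This contains the strict converse results of \cite{MFS} and \cite{FMS}. It also shows that the form \eqref{cone} persists in the setting of \cite{FMS}.

\subsection{Multistable systems}

The next attractors may branch or spiral, so they need not be manifolds.

\begin{corollary}\label{cor:multi}
Let $\cA$ consist of finitely many hyperbolic sinks, stable hyperbolic cycles, and hyperbolic saddles together with their unstable manifolds. Assume that these manifolds are one-dimensional and that each branch converges to one of the sinks or cycles. Then $\Sigma$ is strictly differentially positive on $\cB$ if and only if
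\begin{enumerate}
\item every sink is dominant;
\item along each branch ending at a sink, $\R f$ tends to the dominant eigendirection;
\item the line field $\R f$ on $\cA$, completed at fixed points by the dominant eigendirections, is orientable.
\end{enumerate}
The cone field can then be taken of the form \eqref{cone}. If $\cA$ is a tree, the first two conditions imply the third, and $\theta$ can be taken real.
\end{corollary}

\subsection{The two obstructions are independent}

On the torus $(\R/2\pi\mathbb Z)^2$ consider
\[
\dot x_1=\sin x_1\cos x_1,\qquad \dot x_2=\sin^2x_1,
\]
with $\cA=\{|x_1|\le\pi/2\}$ and $\cB=\{|x_1|<\pi\}$. We have $f=(\sin x_1)\w$ with $\w=(\cos x_1,\sin x_1)$, so the direction $\w$ is invariant. The ergodic measures sit on the fixed points $x_1=0$, with exponents $(1,0)$, and on the cycles $x_1=\pm\pi/2$, with exponents $(0,-1)$. Thus $\w$ is dominant, $\Delta=1$ and the entropy is zero. The two cycles are closed PF curves running in opposite directions, so every phase has opposite degrees on them. The system is strictly differentially positive on $\cB$, but not for any cone field \eqref{cone}.

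Next let $\cA=\cX$ be the suspension of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The unstable direction gives a dominant field. Its PF curves are lines of irrational slope, so none is closed, but $h(\cA)>0$. Again contracting cone fields exist, and none has the form \eqref{cone}.

\section{Conclusion}

For a compact attractor, the existence of a contracting cone field on the basin, the supremum of its rates, its generation by observables and the existence of the associated partial order are all decided on the attractor. The results concern strict differential positivity only. The number of observables comes from Nash's theorem and may exceed $n$. We do not determine when $n$ observables suffice.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
Fix $x$ and $t>0$, and put $Q_t=\exp(-\int_0^t\lambda(\psi^s(x))ds)\,\tU^tQ$ on $T_x\cX$. Integrating \eqref{lmi} shows that both forms $Q_t-e^{\pm\kappa t}Q$ are positive definite. By continuity in $t$, $\cK_Q$ is therefore forward invariant. Since a linear combination of $Q$ and $Q_t$ is definite, they can be diagonalized together:
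\begin{equation}\label{diag}
Q=y_0^2-\sum_{i\ge1}y_i^2,\qquad Q_t=c_0y_0^2-\sum_{i\ge1}c_iy_i^2,\qquad c_0>e^{\kappa t},\quad 0<c_i<e^{-\kappa t}.
\end{equation}
In the coordinates $z_i=\sqrt{c_i}\,y_i$, the cone of $Q_t$ is $\{|z'|\le z_0\}$, where $z'=(z_i)_{i\ge1}$, and $\cK_Q(x)\subseteq\{|z'|\le e^{-\kappa t}z_0\}$. The latter cone has diameter $4\operatorname{artanh}e^{-\kappa t}$ in the former. This gives the rate and, by Birkhoff's theorem, the Lipschitz constant.

Push a continuous section of $\operatorname{int}\cK_Q$ forward by $\partial\psi^1$, then smooth and normalize it. We get a smooth section $u$ with $Q(u)=1$ such that $u(x)$ is within Hilbert distance $1$ of $\partial\psi^1\cK_Q(\psi^{-1}(x))$. Define
\[
k(x,\dx)=e^{1-1/|\dx|^2}\left(\frac{Q(u,\dx)}{\sqrt{2Q(u,\dx)^2-Q(\dx)}}-\frac1{\sqrt2}\right),\qquad k(x,0)=0.
\]
This function is smooth. In a $Q$-orthonormal frame starting with $u$, the bracket equals $y_0/(\sum_{i\ge0} y_i^2)^{1/2}-1/\sqrt2$. Hence $\cK_Q=\{k\ge0\}$, and $k(x,\dx/|\dx|)\ge\varepsilon$ defines a Hilbert ball $\cR(x)$ centered at $u(x)$. Its radius is independent of $x$ and tends to infinity as $\varepsilon\to0$. For small $\varepsilon$, Definition \ref{def:dp} holds with $T=1$. The frames identify all the pairs $(\cK_Q(x),\cR(x))$.
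\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ext}]
\emph{Extension.} A field $Q$ on $\cB\setminus\cA$ is the same thing as a family $Q_s=\tU^sQ$ of forms on the spaces $T_y\cX$, $y\in S$, and $L$ becomes $\partial_s$. If no section $e$ is given, choose one. Normalize it by $Q^+(e)=1$, and put $\beta=Q^+(e,\cdot)$ and $H=\beta^2-Q_0^+$. Then $H\ge0$, with kernel $\R e$. For a continuous function $\nu(s)>\kappa$, set
\[
Q_s^-=\beta^2-\rho(s)H,\qquad\rho(s)=\exp\Bigl(2\int_s^0\nu\Bigr),\qquad s\le0.
\]
We have $\partial_sQ_s^-+\nu Q_s^-=\nu(\beta^2+\rho H)$, so \eqref{lmi} holds with $\lambda^-=-\nu$.

Suppose $\omega$ is given. For $s$ near $0$, $\tU^s\omega$ is positive on the cone of $Q_0^+$, hence on that of $Q_s^-$ whatever $\nu$ is. On any compact interval of $s\le0$, it is positive on the cone of $Q_s^-$ once $\rho$ is large, since this cone shrinks to the ray of $e$. So a large enough function $\nu$ gives positivity for all $s\le0$.

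\emph{Gluing.} For small $\varepsilon$, take a smooth $\zeta:\R\to[0,1]$ that vanishes for $s\le-\varepsilon$, equals $1$ near $[0,\infty)$, and satisfies $|s\zeta'(s)|\le\varepsilon$. It exists because $1/|s|$ is not integrable at $0$. Put
\[
Q_s=\zeta Q_s^++(1-\zeta)Q_s^-,\qquad\lambda=\zeta\lambda^++(1-\zeta)\lambda^-.
\]
As $Q_s^+-Q_s^-=O(|s|)$, the term containing $\zeta'$ in $\partial_sQ_s$ is $O(\varepsilon)$. So, uniformly on $S\times[-\varepsilon,0]$ as $\varepsilon\to0$, we have $Q_s=Q_0^++o(1)$, and $\partial_sQ_s-\lambda Q_s$ is within $o(1)$ of a convex combination of the two forms $(\partial_sQ_s^\pm-\lambda^\pm Q_s^\pm)|_{s=0}$. Both exceed $\kappa|Q_0^+|$ by a fixed amount on unit vectors. Hence $Q$ is a $\kappa$-certificate on $\cB$ for small $\varepsilon$, and $\omega$ is positive on its cones.

\emph{Smoothing.} All the required conditions are strict. It therefore suffices to approximate $(Q,LQ)$ by $(Q',LQ')$, with $Q'$ smooth, within a prescribed positive continuous error. By a locally finite partition of unity, we may assume that $Q$ has compact support in a chart. If $P$ is its matrix, $LQ$ has matrix $\dot P+\partial f^TP+P\,\partial f$. So each entry $p$ of $P$ has a continuous derivative $\dot p$ along the flow, and we must approximate $(p,\dot p)$.

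Let $p_\delta=\delta^{-1}\int_0^\delta p\circ\psi^t\,dt$. Then $\dot p_\delta=(p\circ\psi^\delta-p)/\delta$, and $(p_\delta,\dot p_\delta)\to(p,\dot p)$ uniformly. For fixed $\delta$, the pair $(p_\delta,\dot p_\delta)$ depends continuously on $p$ in the uniform norm. We may thus replace $p$ by a smooth function, which makes $p_\delta$ of class $C^1$, and then mollify $p_\delta$. These steps enlarge the support arbitrarily little.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Item 1.} We work over $\cA$. By compactness, $\cK(x)$ contains the closed ball of some fixed radius $\delta$ around every unit vector of $\cR(x)$. So $\cR(x)$ has diameter at most $2\log(1/\delta)$. By Birkhoff's theorem, $\partial\psi^t(x)\cK(x)$ has diameter $O(e^{-\kappa t})$ for some $\kappa>0$. Let $\kappa$ be any positive number with this property.

By \eqref{normal}, the nested cones $\partial\psi^t\cK(\psi^{-t}(x))$ shrink uniformly to a ray of $\cR(x)$. Its unit vector $\w(x)$ has a closed graph, so it is continuous. These rays are invariant, and they form the only invariant field of rays in $\cK$ over $\cA$.

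If $|v|\le\delta$, then $\w\pm v\in\cK$, so $|\partial\psi^tv|\le Cm_t$ by \eqref{normal}. The angle between $\partial\psi^t(\w+v)$ and $\w(\psi^t(x))$ is $O(e^{-\kappa t})$. Hence the quotient norm satisfies $q_t=O(e^{-\kappa t}m_t)$. It follows that $\w$ is dominant and that $\kappa\le\Delta$.

\emph{Item 2.} Take $\kappa<\kappa'<\Delta$ and $\alpha$ from Lemma \ref{lem:alpha}. Over $\cA$, put $\pi\dx=\dx-\alpha[\dx]\w$ and
\[
H(x,\dx)=\int_0^\infty e^{2\kappa't}\,m_t(x)^{-2}\,|\partial\psi^t(x)\pi\dx|^2dt,\qquad Q=\alpha^2-H.
\]
The integral converges uniformly by \eqref{dom}. The function $a=\partial_tm_t|_{t=0}$ is continuous, and we have $L\alpha^2=2a\alpha^2$ and $LH=2(a-\kappa')H-|\pi\dx|^2$. Therefore
\[
LQ-(2a-\kappa')Q\ge\kappa'(\alpha^2+H)>\kappa|Q|\qquad\text{on nonzero vectors.}
\]
Extend $Q$ and $\lambda=2a-\kappa'$ continuously to $\cB$. The field $Q^+=\delta^{-1}\int_0^\delta\tU^tQ\,dt$ is admissible on $\cB$, and $(Q^+,LQ^+)\to(Q,LQ)$ uniformly over $\cA$ as $\delta\to0$. For small $\delta$, it is a $\kappa$-certificate on a neighborhood of $\cA$, oriented by an extension of $\w$. This neighborhood contains a trapping set, and Proposition \ref{prop:ext} applies.
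\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $\w$ is uniformly continuous, there is $\varepsilon_0\in(0,1)$ such that
\begin{equation}\label{chord}
\text{the endpoints of every PF curve of length $\varepsilon_0$ are at distance at least $\varepsilon_0/2$.}
\end{equation}

\emph{Entropy bound.} On a PF curve of length at most $\varepsilon_0$, mark points whose images under $\psi^t$ are spaced $\varepsilon_0$ apart in arclength. The arc between any two marked points has length exactly $\varepsilon_0$ at some time in $[0,t]$. By \eqref{chord}, the marked points are $(t,\varepsilon_0/2)$-separated. So the length of the image is at most $\varepsilon_0$ times the largest cardinality of such a separated set in $\cA$. This bounds $h(\cA)$ by the entropy.

\emph{(a) implies (b).} The covector $\partial\theta(x)$ is nonnegative on $\cK(x)$, and it is nonzero because $\cK(x)$ is not a subspace. Since $\w$ is interior to $\cK$, we get $\partial\theta[\w]\ge c>0$ on $\cA$. So the degree along a closed PF curve is positive. Along trajectories in $\cA$, a lift of $\theta$ varies at speed at most $M=\max_\cA|\partial\theta[f]|$. For a PF curve $\gamma$ this gives
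\[
c\,\ell(\psi^t\circ\gamma)\le\int_{\psi^t\circ\gamma}\partial\theta\le\int_\gamma\partial\theta+2Mt,
\]
so $h(\cA)=0$.

\emph{(b) implies (a).} We may assume that $\theta_0$ is smooth. Put $\omega=\partial\theta_0$. Steps 1 to 3 prove that
\begin{equation}\label{goal}
(\omega+\partial u)[\w]>0\ \text{ on $\cA$, for some smooth } u:\cB\to\R.
\end{equation}

\emph{Step 1: an eigenmeasure.} Suppose that \eqref{goal} fails. Then the affine space of functions $(\omega+\partial u)[\w]$ misses the open cone of positive functions in $C(\cA)$. By the Hahn-Banach theorem, some probability measure $\mu$ on $\cA$ satisfies
\begin{equation}\label{cycle}
\int\partial u[\w]\,d\mu=0\quad\text{for all }u\in C^1(\cB),\qquad\int\omega[\w]\,d\mu\le0.
\end{equation}
The set of these probability measures is convex and weakly compact.

Let $P\mu=\psi^1_*(m_1\mu)$, so that $\int\xi[\w]\,dP\mu=\int(\tU^1\xi)[\w]\,d\mu$ for every continuous one-form $\xi$. Both $\tU^1\partial u$ and $\tU^1\omega-\omega$ are differentials of real $C^1$ functions. Hence $P$ preserves \eqref{cycle}. The Schauder-Tychonoff theorem, applied to $\mu\mapsto P\mu/P\mu(\cA)$, gives a probability measure $\mu$ satisfying \eqref{cycle} and $P\mu=\rho\mu$ with $\rho>0$. In particular $\int m_k\,d\mu=\rho^k$ for all integers $k\ge0$.

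Embed $\cX$ in a Euclidean space and extend $\w$ by zero. The first part of \eqref{cycle} says that $\mu$ is a stationary solution of the continuity equation of this bounded Borel field. The superposition principle \cite[Theorem 8.2.1]{AGS} gives, on every bounded parameter interval, a probability measure on integral curves of $\w$ whose marginal at each parameter value is $\mu$. These curves lie in $\cA$. Take a weak limit as the interval grows, and then average over translations. We obtain a translation-invariant probability $\mathbb P$ on the compact space of PF curves $\gamma:\R\to\cA$, with marginals $\mu$. For every $l>0$,
\[
\int\ell(\psi^k\circ\gamma|_{[0,l]})\,d\mathbb P=l\int m_k\,d\mu=l\rho^k.
\]
Since $h(\cA)=0$, we have $\rho\le1$. By Fatou's lemma, almost every $\gamma$ satisfies
\begin{equation}\label{fatou}
\liminf_{k\to\infty}\ell(\psi^k\circ\gamma|_{[0,l]})<\infty\qquad\text{for all }l>0.
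\end{equation}

\emph{Step 2: contracted discs.} By \eqref{dom}, there is an integer $\tau\ge1$ with $\|\partial\psi^\tau|_{\ker\alpha}\|\le m_\tau/8$. We use the plaque family theorem for dominated splittings (\cite[Theorem 5.5]{HPS}, see also \cite{CP}). It gives $C^1$ embeddings $W_x$ of the unit ball of $\ker\alpha(x)$ into $\cX$, continuous in $x\in\cA$ for the $C^1$ topology, with $W_x(0)=x$ and $\partial W_x(0)$ the inclusion. For some $\delta>0$, the map $W_{\psi^\tau(x)}^{-1}\circ\psi^\tau\circ W_x$ is defined on the $\delta$-ball for all $x$. After decreasing $\delta$, this map has Lipschitz constant at most $m_\tau(x)/4$.

We have $\int\sum_k2^{-k}m_{k\tau}\,d\mu\le2$. So for $\mu$-almost every $x$ there is $C_x\ge1$ with $m_{k\tau}(x)\le C_x2^k$ for all $k$. By induction, the iterates of the ball of radius $\delta/C_x$ stay in the $\delta$-balls, and the $k$-th iterate has Lipschitz constant at most $C_x2^{-k}$. Shrinking the ball, we get a compact $(n-1)$-dimensional $C^1$ disc $D\subset\cB$, centered at $x$ and transverse to $\w(x)$, such that:
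\begin{itemize}
\item $\psi^t(D)$ has diameter less than $\varepsilon_0/2$ for all $t\ge0$;
\item any two points of $D$ are joined by a path $p$ in $D$ with $|\int_p\omega|\le1/2$ and $\ell(\psi^t\circ p)\to0$.
\end{itemize}

\emph{Step 3: closing the curves.} Apply the ergodic theorem for $\mathbb P$ to $\omega[\w]$ and to the indicators of a countable base of $\cA$. For almost every $\gamma$, the limit
\[
I(\gamma)=\lim_{l\to\infty}\frac1l\int_{\gamma|_{[0,l]}}\omega
\]
exists, and $\gamma$ visits each neighborhood of $\gamma(0)$ with positive frequency. Moreover $\int I\,d\mathbb P=\int\omega[\w]\,d\mu\le0$. Fix such a curve that also satisfies \eqref{fatou} and has a disc $D$ at $x=\gamma(0)$.

In a $C^1$ chart that flattens $D$, the normal component of $\w$ is bounded away from zero near $x$. So whenever $\gamma(r)$ is close enough to $x$, the curve meets $D$ at a parameter in $[r-1,r+1]$. Let $r_0=0$, and let $r_{j+1}$ be the first parameter $r\ge r_j+1$ with $\gamma(r)\in D$. The positive frequency of visits gives $\liminf j/r_j>0$.

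Fix $j$. Let $\gamma_j=\gamma|_{[r_j,r_{j+1}]}$, and close it by a path $p$ in $D$ as in Step 2. The length of $\psi^t\circ\gamma_j$ is at least $1$ at $t=0$. By \eqref{chord} it never equals $\varepsilon_0$ for $t\ge0$, so it stays larger. By \eqref{fatou} it is bounded along a sequence of times tending to infinity. By the Arzel\`a-Ascoli theorem, a subsequence of these curves, parametrized by arclength, converges in $C^1$ to a PF curve $\gamma_\infty$ of length at least $\varepsilon_0$. This curve is closed, because $\ell(\psi^t\circ p)\to0$. The flow does not change the integral of $\omega$ over a loop, so by (b)
\[
\int_{\gamma_j}\omega+\int_p\omega=\int_{\gamma_\infty}\omega\ge1.
\]
Thus $\int_{\gamma_j}\omega\ge1/2$ for every $j$, and $I(\gamma)\ge\frac12\liminf j/r_j>0$. This holds almost surely, which contradicts $\int I\,d\mathbb P\le0$. Hence \eqref{goal} holds.

\emph{Step 4: a phase on the whole basin.} Fix $\kappa\in(0,\Delta)$ and take $Q$ from Theorem \ref{thm1}. Over $\cA$, the cones $\partial\psi^t\cK_Q$ shrink uniformly to the rays of $\w$. So for large $t$, the differential of $\theta=(\theta_0+u)\circ\psi^t$ is positive on $\cK_Q$ over $\cA$, hence over some trapping set $\cU$. Along its boundary $S$, use a continuous inner product for which $f$ is a unit normal to $S$.

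Replace $(Q,\theta)$ by $(\tU^{t'}Q,\theta\circ\psi^{t'})$ with $t'$ large. Positivity over $\cU$ persists, because $\cU$ is forward invariant. By \eqref{diag}, the new dual cones have diameter $O(e^{-\kappa t'})$ in the old ones. By \eqref{normal}, applied to the old dual cones over $S$, any two nonzero covectors of a new dual cone then have a positive inner product. One of these covectors is $\partial\theta$. So the gradient $e$ of $\theta$ is interior to $\cK_Q$ over $S$.

Write $e=Y+bf$, with $Y$ tangent to $S$ and $b=\partial\theta[f]$. Then $|Y|^2+b^2$ is bounded below on $S$ by a positive constant. The function $b$ is $C^1$ on $\cB$, since it equals $(\omega+\partial u)[f]\circ\psi^{t+t'}$.

For small $\varepsilon>0$, let $\sigma(s)=s$ for $s\ge\varepsilon$ and $\sigma(s)=\varepsilon e^{s/\varepsilon-1}$ for $s\le\varepsilon$. Define $\Theta=\theta$ on $\cA$ and
\[
\Theta(\psi^s(y))=\theta(\psi^{\sigma(s)}(y))=\theta(y)+\int_0^{\sigma(s)}b(\psi^r(y))\,dr,\qquad y\in S.
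\]
This map is $C^1$, homotopic to $\theta_0$, and agrees with $\theta$ to first order on $\psi^\varepsilon(\cU)$. In the coordinates $(y,s)$, the vector $\partial\psi^s(y)e(y)$ is $(Y(y),b(y))$. For $s\le\varepsilon$ we have $\sigma=\varepsilon\sigma'$ and $0<\sigma'\le1$. So, with $C$ independent of $\varepsilon\le1$,
\begin{align*}
\partial\Theta[\partial\psi^se]&\ge|Y|^2-C\sigma|Y|+\sigma'(b^2-C\sigma)\\
&\ge\sigma'\Bigl(\tfrac12|Y|^2+b^2-\tfrac12C^2\varepsilon^2-C\varepsilon\Bigr),
\end{align*}
which is positive for small $\varepsilon$.

Apply Proposition \ref{prop:ext} to the trapping set $\psi^\varepsilon(\cU)$, the section $\partial\psi^\varepsilon e$ and the form $\partial\Theta$. We get a smooth $\kappa$-certificate on $\cB$, again called $Q$, with $\w\in\operatorname{int}\cK_Q$ and with $\partial\Theta$ positive on $\cK_Q$ everywhere. Approximation in the fine $C^1$ topology gives a smooth phase, again called $\theta$, with the same property and homotopy class.

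\emph{Step 5: the other observables.} We use the reduction to Nash's theorem of M\"uller and S\'anchez \cite{MS}. The form $Q$ is negative definite on $\ker\partial\theta$. So $(\partial\theta)^2-cQ$ is positive definite for a small enough smooth function $c>0$. Every smooth Riemannian manifold embeds isometrically in a Euclidean space \cite{Nash}. Hence there is a smooth embedding $G:\cB\to\R^N$ with $\|\partial G\|^2=(\partial\theta)^2-cQ$. Then $(\partial\theta)^2-\|\partial G\|^2=cQ$ is a $\kappa$-certificate whose cone is \eqref{cone}. Proposition \ref{prop:cert} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
Let $\w$ be the dominant field in $\cK$. Under the two conditions, \eqref{goal} with $\omega=0$ gives a real function $u$ with $\partial u[\w]>0$ on $\cA$. For large $t$, $\partial(u\circ\psi^t)$ is positive on $\cK$ over $\cA$, hence over a neighborhood of $\cA$. The flow would carry a nonconstant conal loop into this neighborhood, where no such loop exists. So $\preceq$ is antisymmetric.

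If one of the conditions fails, there are arbitrarily long PF curves. By compactness, there are then PF curves of length at least $1$ with arbitrarily close endpoints. Close such a curve by a linear correction, in a chart, on a final arc of fixed small length. Since $\w(\cA)$ is a compact subset of the interior of $\cK$, the result is a nonconstant conal loop when the endpoints are close enough.

Finally, neither condition depends on the signs of $\w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flat}]
Let $\hat Q=\delta\theta^2-\|\delta G\|^2$. The smooth embedding $\Phi=(\theta,G)$ of Theorem \ref{thm2} pulls $\hat Q$ back to a certificate $Q$, with some multiplier $\lambda$. On the $\hat Q$-orthogonal normal bundle, $|z|^2=-\hat Q(z)$ is a Euclidean metric. Use tubular coordinates $(x,z)\mapsto\Phi(x)+z$. Take the horizontal lift of $f$ for a metric connection and add the vertical field $-\nu(x)z$, where $\nu\ge1$ is smooth and $2\nu+\lambda>0$. On $z=0$,
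\[
L\hat Q-\lambda\hat Q=(LQ-\lambda Q)(\dx)+(2\nu+\lambda)|\delta z|^2
\]
is positive definite. Since $V$ is proper, this remains true on an embedded tube $\{|z|<r(V(x))\}$, for some continuous nonincreasing function $r>0$. Along trajectories, $V$ does not increase and $|z|$ decays exponentially. So the tube is forward invariant and its trajectories approach $\Phi(\cB)$. Integrating the inequality gives the strict invariance of the cone. If $\theta_0$ is constant, lift $\theta$ to $\R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simple}]
A continuous map $\cA\to\T$ extends to a small trapping set, and then to $\cB$ by keeping it constant along trajectories outside that set. So it is enough to define $\theta_0$ on $\cA$.

Item 1 restates Theorem \ref{thm1}. On a stable periodic orbit $\chi_1=0$. Hence $\Delta>0$ exactly when the orbit is hyperbolic, and then $f/|f|$ is dominant. On a normally hyperbolic attracting curve, a unit tangent field is dominant. In all cases the entropy is zero. Theorem \ref{thm2} applies with $\theta_0$ constant on a point or an arc, and of degree one on a circle.
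\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
\emph{Necessity.} Let $\w$ be the dominant field in a contracting cone field $\cK$. Every fixed point is dominant, with eigenvector $\w$. If $x$ lies on a branch of a saddle $q$, the direction of $f(\psi^{-t}(x))$ tends to $\pm\w(q)$. Thus $\pm f(x)\in\partial\psi^t\cK(\psi^{-t}(x))$ for all large $t$, so $f(x)\in\R\w(x)$. The continuity of $\w$ gives conditions 2 and 3.

\emph{Sufficiency.} Near a saddle, $\cA$ coincides with the local unstable manifold. So conditions 1 and 2 make the invariant line field continuous, and condition 3 gives a unit section $\w$. The ergodic measures sit on the fixed points and cycles. Hence $\w$ is dominant and the entropy is zero.

The fixed points and the branches ending at sinks form a finite graph, oriented by $\w$. A closed PF curve cannot meet a branch that converges to a cycle, since it would follow that branch forever in one direction. It therefore covers a cycle or a closed directed path of the graph. Let $\theta_0$ vanish at the vertices and wind once, in the direction of $\w$, along each edge and each cycle. Extend it to a neighborhood of the graph and the cycles, and then across a compact arc in each remaining branch. Theorem \ref{thm2} applies.

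On a tree, every continuous line field is orientable and there is no closed directed path, so $\theta_0$ can be constant.
\end{proof}

\end{document}
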